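\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^n}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Mean Field Games of Controls with Many Small Exits]{Monotone Mean Field Games of Controls with Many Small Exits: Killing, Hidden Energy \& Optimal Stopping}
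\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a mean field game of controls with Dirichlet boundary conditions, players interact through the joint distribution of states and controls and leave the game at an exit. We determine the limit of the equilibria as the exits become small and numerous. The state space is the torus, the coupling is Lasry--Lions monotone, and the Hamiltonian has growth $q\in(1,\infty)$. The exits are smooth and satisfy a capacity condition, but need not be periodic. Three different games appear. For $q<2$, players are removed at a rate that they cannot influence. For $q>2$, if the exits become dense, their $q'$-capacity vanishes, and the terminal cost does not exceed the exit cost, then all limit points solve a game of optimal stopping. For $q=2$, if the Lagrangian is isotropic at infinity and continuous under concentration of energy, then players choose their exit rate at an entropy cost. This entropy measures exactly the kinetic energy lost in the weak limit of the distribution of controls, and it stays in the coupling as a new unknown.
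\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria among a continuum of interchangeable players. An equilibrium is encoded by a backward Hamilton--Jacobi (HJ) equation for the value function $u$ and a forward Fokker--Planck (FP) equation for the density $m$. In a mean field game of controls (MFGC), the cost also depends on what the other players do, through the joint distribution $\mu$ of states and controls \cite{CL,Ko}. If the players move in an open set $\Omega$ and leave the game on its boundary, the system reads
\begin{equation}\label{dir}
\begin{cases}
-\partial_tu-\Delta u+H(t,x,Du,\mu)=0,\\
\partial_tm-\Delta m-\nabla\cdot(mD_pH(t,x,Du,\mu))=0,\\
\mu=(I,-D_pH(t,\cdot,Du,\mu))\#m,\\
u=m=0\text{ on }\partial\Omega,\qquad u(T)=g(\cdot,m(T)),\qquad m(0)=m_0.
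\end{cases}
\end{equation}

Absorbing boundaries model the exhaustion of a resource \cite{CS}, default \cite{CF}, and doors in crowd motion \cite{AK}. Bongini and Salvarani \cite{BS} studied such systems with a compact set of controls. Graber and Rosengartner \cite{GR}, building on work of Kobeissi \cite{Ko}, treated Hamiltonians that grow like $|p|^q$ on a fixed smooth domain. Their Lagrangian may be as large as the kinetic energy $\int|\alpha|^{q'}d\mu$ of the population. Their Dirichlet theory requires $q\le2$, although their Neumann theory does not.

This article asks how the game depends on its boundary. We take domains $\Omega_j$ whose complements, the \emph{exits}, break up into many small pieces, and we look for the game that is played in the limit. For the Laplacian the answer is classical: the exits turn into a potential $\kappa\ge0$, their density of capacity \cite{RT,CM,DG}. Rational players, however, steer toward the exits or away from them. They do so with very large controls on very small sets, and in an MFGC these controls enter the cost of everybody else.

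Our main contribution is a description of the limit for every $q\in(1,\infty)$ (Theorems \ref{main1} and \ref{main2}). We work on the torus, so that the exits are the only boundary, and with monotone couplings that have the growth allowed in \cite{GR}. For $q\le2$ we ask only that the exits be smooth and act on the Laplacian, asymptotically, as a Lipschitz potential $\kappa$.
\begin{enumerate}
\item If $q<2$, steering on the scale of the exits is too expensive. The equilibria converge to the unique solution of an MFGC in which players are killed at rate $\kappa$.
\item If $q=2$, suppose that $L\sim c|\alpha|^2$ for large controls, and that $L$ is continuous with respect to weak convergence of $\mu$ together with the spatial distribution of kinetic energy. The equilibria converge to the unique solution of a game in which each player chooses an exit rate $\kappa\beta$ and pays $4c\kappa(\beta\log\beta-\beta+1)$ per unit time. The kinetic energy has a defect, whose density is exactly $4\kappa(\beta\log\beta-\beta+1)m$. This \emph{hidden energy} is absent from the limit of $\mu$, but the coupling still depends on it. Section \ref{sec:ex} shows that ignoring it gives the wrong limit.
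\item If $q>2$, suppose that the exits become dense, that their $q'$-capacity tends to zero, and that $g\le0$. Then both reaching and avoiding the exits become free. Every limit point is a mixed solution of an MFGC of optimal stopping, and the geometry of the exits is forgotten.
\end{enumerate}
Thus the exponent $q=2$, which enters \cite{GR} through a boundary gradient estimate, separates three models of exit. Since $u$ need not attain its boundary values when $q>2$ \cite{BD}, we use a weak notion of equilibrium that includes the strong solutions of \eqref{dir}. We do not treat non-monotone couplings, singular potentials $\kappa$, or rates of convergence.

The closest earlier results concern single equations. Casado-D\'iaz \cite{CD} found the nonlinear zeroth order term, and a corrector, for the Laplacian perturbed by the square of the gradient in arbitrary perforated domains. Our effective HJ equation and its corrector for $q=2$ are parabolic counterparts of his. For first-order HJ equations in periodically perforated domains, an obstacle problem was obtained by Horie and Ishii \cite{HI}, with a rate by Han and Tu \cite{HT}. MFGs with oscillating coefficients were homogenized in \cite{CDM,LS}, but we know of no such result in perforated domains. Mixed solutions of MFGs of optimal stopping are due to Bertucci \cite{Be}. A different entropy is added to such games in \cite{DDFX} as a regularization; here the entropy is produced by the boundary condition.

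The results for single equations cannot simply be applied to \eqref{dir}. There is no uniform gradient bound, the coupling is controlled only in $L^1$ in time, and for $q=2$ the drift in the FP equation concentrates exactly where mass is absorbed. We instead construct explicit competitors in $\Omega_j$ and compare them with the equilibria by monotonicity. Two $L^1$ stability estimates that are uniform in the domain (Lemmas \ref{stab} and \ref{robust}) then turn almost optimality into strong convergence. We borrow the description of players by occupation measures from \cite{DLT}, the use of Minty's method in MFGs from \cite{FG}, and the comparison with the zero control from \cite{Ko,GR}.

The rest of this introduction fixes notation and presents the systems. Section \ref{sec:mono} contains the assumptions, the main results, and the existence theory. Section \ref{sec:sub} treats $q\le2$, Section \ref{sec:super} treats $q>2$, and Section \ref{sec:ex} gives examples.

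\subsection{Notation and Preliminaries}

Fix $n\ge2$, $T>0$, $q\in(1,\infty)$, $r=q'=q/(q-1)$, and $s>n+2$. We write $Q=[0,T]\times\T$ and
\[
\A\phi=\partial_t\phi+\Delta\phi+\alpha\cdot D\phi,\qquad \ell(\beta)=\beta\log\beta-\beta+1 .
\]
We use the standard $W^{1,2}_s$ and Schauder theory and the comparison principle for linear parabolic equations \cite{LSU}. Recall that bounded sets of $W^{1,2}_s$ are relatively compact for the uniform convergence of $\phi$ and $D\phi$. As in \cite{GR}, $\mathfrak M(A)$ is the set of nonnegative measures on $A$ of mass at most one, and $d^*$ is the bounded Lipschitz distance between finite measures.

\begin{definition}
A \emph{profile} is a pair $\xi=(\mu,\gamma)$, where $\mu\in\mathfrak M(\T\times\R^n)$ has finite $r$-th moment and $\gamma\ge0$ is a finite measure on $\T$, with $\gamma=0$ unless $q=2$. We identify $\mu$ with $(\mu,0)$ and denote its first marginal by $m$. We set
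\[
E_\xi(dx)=\int_{\R^n}|\alpha|^r\mu(dx,d\alpha)+\gamma(dx),\qquad \E(\xi)=E_\xi(\T).
\]
The set $\X$ of profiles carries the metric $d(\xi,\xi')=d^*(\mu,\mu')+d^*(E_\xi,E_{\xi'})$. The profiles with $|\alpha|\le R$ $\mu$-a.e.\ and $\gamma(\T)\le R$ form a compact set $\X_R$.
\end{definition}

For $q\ne2$, convergence in $\X$ is weak convergence together with convergence of $r$-th moments. For $q=2$, the hidden energy $\gamma$ is a concentration measure in the spirit of \cite{DM}.

\begin{definition}
Let $\nu$ be a bounded subprobability density. A \emph{flow from $\nu$} is a triple $z=(\xi,\eta,\rho)$, where $\xi:[0,T]\to\X$ is measurable, $\int_0^T\E(\xi)\,dt<\infty$, $\eta\in\mathfrak M(Q)$, $\rho\in\mathfrak M(\T)$, and
\begin{equation}\label{flow}
\int\phi(T)\,d\rho+\int\phi\,d\eta=\int\phi(0)\nu\,dx+\iint\A\phi\,d\mu\qquad\text{for all }\phi\in C^\infty(Q).
\end{equation}
Here $\iint\cdot\,d\mu$ stands for $\int_0^T\!\int\cdot\,d\mu(t)\,dt$. Let $\Omega\subset\T$ be open and smooth. A \emph{flow in $\Omega$ from $\nu$} is a flow from $\nu1_\Omega$ such that $\gamma=0$, the measures $m(t)$ and $\rho$ are carried by $\overline\Omega$, and $\eta$ is carried by $[0,T]\times\partial\Omega$. Flows starting at a time $\tau<T$ are defined in the same way.
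\end{definition}

The measure $\eta$ records when and where players leave, and $\rho$ describes those who stay until $T$. By It\^o's formula, a process $dX=\alpha\,dt+\sqrt2\,dB$ with $\mathbb E\int|\alpha|^rdt<\infty$, stopped on $\partial\Omega$, defines a flow in $\Omega$.

\begin{lemma}\label{test}
Every flow satisfies $m\in L^{s'}(Q)$, and \eqref{flow} holds for all $\phi\in W^{1,2}_s(Q)$. For a flow in $\Omega$, it holds for all $\phi\in W^{1,2}_s((0,T)\times\Omega)$.
\end{lemma}

\begin{proof}
For smooth $f$, solve $-\partial_t\phi-\Delta\phi=f$ with $\phi(T)=0$. Then $|\phi|+|D\phi|\le C\|f\|_{L^s}$, so \eqref{flow} gives $|\iint f\,d\mu|\le C\|f\|_{L^s}$. The other claims follow by density and by extension.
\end{proof}

We compare flows by means of
\[
\dd(z,z')=\int_0^Td(\xi,\xi')\,dt+d^*(\rho,\rho'),\qquad
\DD(z,z')=\dd(z,z')+\esssup_t\|m(t)-m'(t)\|_{L^1}.
\]
Finally, we recall the Hartman--Stampacchia lemma \cite{HS}: if $P\subset\R^k$ is compact and convex and $F:P\to\R^k$ is continuous, then some $\theta\in P$ satisfies $F(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in P$.

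\subsection{The Systems of PDE}

The data are a Lagrangian $L(t,x,\alpha,\xi)$, which includes any coupling $f(t,x,m)$, a terminal cost $g(x,\rho)$, and an initial density $m_0$. The exit cost is zero. We set
\[
H(t,x,p,\xi)=\sup_{\alpha\in\R^n}\{-p\cdot\alpha-L(t,x,\alpha,\xi)\}.
\]
If $q=2$, we let $c(t,x,\xi)=\lim_{|\alpha|\to\infty}L/|\alpha|^2$ (see A\ref{Arec}). If $q\ne2$, we let $c=0$. We often omit $(t,x)$. The cost of the flow $z'$ against the population $z$ is
\begin{gather*}
J(z;z')=\int_0^T\langle L(t,\xi(t)),\xi'(t)\rangle\,dt+\int g(x,\rho)\,d\rho',\\
\text{where}\quad\langle L(t,\xi),\xi'\rangle=\int L(t,x,\alpha,\xi)\,d\mu'+\int c(t,x,\xi)\,d\gamma'.
\end{gather*}
Suppose $u\in W^{1,2}_s$, $u(T)=g(\cdot,\rho)$, and $z'$ is a flow from $\nu$. Then Lemma \ref{test} gives
\begin{equation}\label{ver}
J(z;z')=\int u(0)\nu\,dx+\iint\big(L(\alpha,\xi)+\A u\big)\,d\mu'+\iint c\,d\gamma'-\int u\,d\eta' .
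\end{equation}

\begin{definition}
An \emph{equilibrium} in a set $\K$ of flows is a flow $z\in\K$ such that $J(z;z)\le J(z;z')$ for all $z'\in\K$. An \emph{equilibrium in $\Omega$} is an equilibrium in the set $\K(\Omega)$ of flows in $\Omega$ from $m_0$. Its \emph{value} $U(\tau,\nu)$ is the infimum of the cost against $z$ on $[\tau,T]$ over all flows in $\Omega$ that start from $\nu$ at time $\tau$.
\end{definition}

\begin{remark}
By \eqref{ver}, every solution of \eqref{dir} with $u\in W^{1,2}_s$ and bounded controls is an equilibrium in $\Omega$, and $U(\tau,\nu)=\int_\Omega u(\tau)\nu\,dx$. For such solutions, convergence of the values is weak convergence of $u(\tau)$.
\end{remark}

For $q\le2$ the limit system is
\begin{equation}\label{lim}
\begin{cases}
-\partial_tu-\Delta u+H(t,x,Du,\xi)+S=0,\\
\partial_tm-\Delta m-\nabla\cdot(mD_pH(t,x,Du,\xi))+\kappa\beta m=0,\\
\xi=(\mu,\gamma),\quad\mu=(I,-D_pH(t,\cdot,Du,\xi))\#m,\quad\gamma=4\kappa\ell(\beta)m,\\
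u(T)=g(\cdot,m(T)),\qquad m(0)=m_0,
\end{cases}
\end{equation}
on $Q$, where $c=c(t,x,\xi(t))$ and
\[
\beta=1,\ \ S=\kappa u\quad\text{if }q<2;\qquad\quad
\beta=\exp\Big(\frac u{4c}\Big),\ \ S=4c\kappa(\beta-1)\quad\text{if }q=2 .
\]
For $q>2$ it is
\begin{equation}\label{stop}
\begin{cases}
\max\{-\partial_tu-\Delta u+H(t,x,Du,\mu),\,u\}=0,\\
\partial_tm-\Delta m-\nabla\cdot(mD_pH(t,x,Du,\mu))=-\eta,\qquad\eta\ge0,\\
\int u\,d\eta=0,\qquad\big(-\partial_tu-\Delta u+H(t,x,Du,\mu)\big)m=0,\\
\mu=(I,-D_pH(t,\cdot,Du,\mu))\#m,\qquad u(T)=g(\cdot,\rho).
\end{cases}
\end{equation}

\begin{definition}
A \emph{strong solution} of \eqref{lim} is a triple $(u,m,\xi)$ such that $u\in W^{1,2}_s(Q)$, $\xi$ is measurable with values in some $\X_R$, $m\in L^2(0,T;H^1)\cap C([0,T];L^2)$ is a weak solution of the FP equation, and the other equations hold a.e. A \emph{mixed solution} of \eqref{stop} consists of $u\in W^{1,2}_s(Q)$ and a flow $z=(\mu,\eta,\rho)$ from $m_0$ with values in some $\X_R$ that satisfy \eqref{stop}, the second line being understood as \eqref{flow}.
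\end{definition}

\section{Equilibria with Monotone Coupling}\label{sec:mono}

\subsection{Assumptions}

We fix $C_0\ge1$ and a sequence of open sets $\Omega_j\subset\T$ with smooth boundary. Assumptions A\ref{AL}--A\ref{Adata} are in force throughout.

\begin{assumption}\label{AL}
$L:Q\times\R^n\times\X\to\R$ is continuous, strictly convex in $\alpha$, and differentiable in $x$.
\end{assumption}

\begin{assumption}\label{Agr}
$L\ge C_0^{-1}|\alpha|^r-C_0(1+\E(\xi))$ and $|L|+|D_xL|\le C_0(1+|\alpha|^r+\E(\xi))$.
\end{assumption}

\begin{assumption}\label{Arec}
If $q=2$, then $L(t,x,\alpha,\xi)/|\alpha|^2$ tends to a limit $c(t,x,\xi)$ as $|\alpha|\to\infty$, uniformly on $Q\times\{\E\le K\}$ for every $K$.
\end{assumption}

\begin{assumption}\label{Amon}
For all $t$, $\xi$, $\xi'$, $\rho$, and $\rho'$,
\[
\langle L(t,\xi)-L(t,\xi'),\xi-\xi'\rangle\ge0,\qquad\int(g(x,\rho)-g(x,\rho'))\,d(\rho-\rho')\ge0 .
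\]
\end{assumption}

\begin{assumption}\label{Adata}
$m_0$ is a bounded probability density, $g$ is continuous on $\T\times\mathfrak M(\T)$, and $\|g(\cdot,\rho)\|_{C^2}\le C_0$. If $q>2$, then $g\le0$.
\end{assumption}

The condition on the exits depends on $q$.

\begin{assumption}[for $q\le2$]\label{Asub}
There is a Lipschitz function $\kappa\ge0$ such that the solutions of
\[
-\Delta w_j+w_j=1+\kappa\ \text{ in }\Omega_j,\qquad w_j=0\ \text{ on }\T\setminus\Omega_j,
\]
converge to $1$ in $L^1(\T)$.
\end{assumption}

\begin{assumption}[for $q>2$]\label{Asup}
We have $\eps_j:=\sup_x\operatorname{dist}(x,\T\setminus\Omega_j)\to0$, and there are $\chi_j\in C_c^\infty(\Omega_j)$ with $0\le\chi_j\le1$ and $\chi_j\to1$ in $W^{1,r}(\T)$.
\end{assumption}

Assumptions A\ref{Agr} and A\ref{Amon} are the growth and monotonicity conditions of \cite[Sections 3 and 4]{GR}, written for profiles. When $q=2$, the function $c$ is continuous, is $C_0$-Lipschitz in $x$, and takes values in $[C_0^{-1},C_0]$. Each of A\ref{Asub} and A\ref{Asup} implies $|\T\setminus\Omega_j|\to0$.

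\subsection{Main Results}

Equilibria in $\Omega_j$ exist by Proposition \ref{exist}. From now on, $z^j=(\mu^j,\eta^j,\rho^j)$ is any equilibrium in $\Omega_j$, and $U_j$ is its value.

\begin{theorem}\label{main1}
Let $q\le2$ and assume A\ref{AL}--A\ref{Asub}. Then \eqref{lim} has exactly one strong solution $(u,m,\xi)$, and
\[
\int_0^Td(\mu^j(t),\xi(t))\,dt+\esssup_t\|m^j(t)-m(t)\|_{L^1}+d^*(\rho^j,m(T))\longrightarrow0 .
\]
In particular, if $q=2$, then
\[
\int|\alpha|^2d\mu^j(t)\longrightarrow\int|\alpha|^2d\mu(t)+4\int\kappa\,\ell(\beta)\,m(t)\,dx\qquad\text{in }L^1(0,T).
\]
Moreover, for every $\tau\in[0,T)$ and every bounded probability density $\nu$,
\begin{equation}\label{val}
U_j(\tau,\nu)\longrightarrow\int u(\tau)\nu\,dx .
\end{equation}
\end{theorem}

\begin{theorem}\label{main2}
Let $q>2$ and assume A\ref{AL}--A\ref{Adata} and A\ref{Asup}. Then every subsequence has a further subsequence along which $\dd(z^j,z)\to0$, $\eta^j\rightharpoonup\eta$, and \eqref{val} holds, for some mixed solution $(u,z)$ of \eqref{stop}. If equality in the first inequality of A\ref{Amon} forces $m=m'$, then all mixed solutions have the same $\mu$, and $\int_0^Td(\mu^j,\mu)\,dt\to0$ along the whole sequence.
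\end{theorem}

\subsection{Estimates on the Lagrangian}

By A\ref{AL} and A\ref{Agr}, the supremum defining $H$ is attained only at $\alpha=-D_pH$, and both $H$ and $D_pH$ are continuous.

\begin{lemma}\label{gap}
Let $R,\sigma>0$. For all sufficiently small $\delta>0$, we have
\[
L(\alpha,\xi)+\alpha\cdot p+H(p,\xi)\ge\delta\big(|\alpha+D_pH(p,\xi)|^r-\sigma\big)
\]
whenever $(t,x)\in Q$, $|p|\le R$, $\xi\in\X_R$, and $\alpha\in\R^n$.
\end{lemma}

\begin{proof}
The left side is continuous and nonnegative, vanishes only at $\alpha=-D_pH$, and exceeds $|\alpha|^r/(2C_0)$ for large $|\alpha|$. The other variables range over a compact set.
\end{proof}

\begin{lemma}\label{cont}
Let $z_k,z,y_k,y$ be flows.
\begin{enumerate}
\item If $\dd(z_k,z)+\dd(y_k,y)\to0$, then $J(z_k;y_k)\to J(z;y)$.
\item If $\int_0^T\E(\xi_k)\,dt$ is bounded and $\DD(y_k,y)\to0$, then $J(z_k;y_k)-J(z_k;y)\to0$.
\end{enumerate}
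\end{lemma}

\begin{proof}
By convexity and A\ref{Agr}, $L$ is Lipschitz in $\alpha$ on $\{|\alpha|\le R\}$ with constant $C(1+R+\E(\xi)^{1/r})^{r-1}$. We claim that if $\zeta_k\to\zeta$ in $\X$, then
\begin{equation}\label{unif}
\sup\big\{|\langle L(t,\xi),\zeta_k-\zeta\rangle|:\ t\in[0,T],\ \E(\xi)\le K\big\}\to0\qquad\text{for each }K.
\end{equation}
Indeed, the functions $L(t,\cdot,\cdot,\xi)$ involved are uniformly Lipschitz on bounded sets. If $q\ne2$, then $|\alpha|^r$ is uniformly integrable along $\zeta_k$, and \eqref{unif} follows. If $q=2$, we write
\[
\langle L(t,\xi),\xi'\rangle=\int(L-c|\alpha|^2)\,d\mu'+\int c\,dE_{\xi'}
\]
and use A\ref{Arec} for the first term and the Lipschitz bound on $c$ for the second.

Now let $\zeta_k,\zeta$ be the profiles of $y_k,y$. In both parts the terminal terms converge by A\ref{Adata}, and $\E(\zeta_k)\to\E(\zeta)$ in $L^1(0,T)$. In (1), \eqref{unif} and the continuity of $L$ and $c$ show that the integrands converge in measure. They are dominated by $C(1+\E(\xi_k)+\E(\zeta_k))$, which converges in $L^1$.

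In (2), let $B_k=\{t:\E(\xi_k(t))>K\}$, so that $|B_k|\le C/K$. The integral over the complement of $B_k$ tends to zero by \eqref{unif}. For each $\delta>0$, the Lipschitz bound above gives
\[
|L(\alpha,\xi)-L(0,\xi)|\le\delta\E(\xi)+C_\delta(1+|\alpha|^r).
\]
Since $|L(0,\xi)|\le C_0(1+\E(\xi))$, the integral over $B_k$ is bounded by
\[
C\,\DD(y_k,y)+C\delta+C_\delta\int_{B_k}(1+\E(\zeta_k)+\E(\zeta))\,dt .
\]
We let $k\to\infty$, then $K\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{Existence}

Besides the games in $\Omega_j$, we need games on the torus with bounded controls and bounded exit rates. If $q>2$, we set $\kappa\equiv1$ from now on.

A \emph{feedback with bound $M$} is a pair $(a,b)$ of Borel functions on $Q$ with $|a|\le M$ and $1/M\le b\le M$, where $b\equiv1$ if $q<2$. Given a bounded probability density $\nu$, let $m$ be the weak solution of
\begin{equation}\label{fp}
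\partial_tm-\Delta m+\nabla\cdot(ma)+\kappa bm=0,\qquad m(0)=\nu .
\end{equation}
The associated \emph{feedback flow} has $\mu=(I,a)\#m$, $\eta=\kappa bm$, $\rho=m(T)$, and, if $q=2$, $\gamma=4\kappa\ell(b)m$. By Lemma \ref{test} and duality, it is the only flow from $\nu$ with $\mu$, $\eta$, and $\gamma$ of this form. The $L^2$ energy estimate for \eqref{fp} gives the following fact.

\begin{remark}\label{smooth}
If $(a,b,\nu)$ is approximated in measure with uniform bounds, then the feedback flows converge for $\DD$. In particular, every feedback flow is a $\DD$-limit of feedback flows with a common bound, smooth $(a,b)$, and smooth positive initial densities that converge in $L^1$.
\end{remark}

For $N\ge1$, let $I_N=\{1\}$ if $q<2$ and $I_N=[1/N,N]$ otherwise. Let $\K^N$ be the set of flows from $m_0$ that are generated by measures $\pi(t)$ on $\T\times\overline B_N\times I_N$, in the following sense: $\mu(t)$ is the $(x,\alpha)$-marginal of $\pi(t)$, $\eta$ is the $(t,x)$-marginal of $\kappa\beta\,\pi(t)\,dt$, and, if $q=2$, $\gamma(t)$ is the $x$-marginal of $4\kappa\ell(\beta)\pi(t)$.

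\begin{proposition}\label{exist}
Each of the sets $\K(\Omega_j)$ and $\K^N$ contains an equilibrium. Every such equilibrium satisfies
\begin{equation}\label{energy}
\int_0^T\E(\xi(t))\,dt\le2C_0^2(1+T).
\end{equation}
\end{proposition}

\begin{proof}
Let $\K$ be one of these sets. It is convex, and $J$ is affine in its second argument. By A\ref{Amon},
\begin{equation}\label{mono}
J(y;z)-J(y;y)\le J(z;z)-J(z;y)\qquad\text{for all flows }y,z .
\end{equation}
For $y\in\K$, put $F_y=\{z\in\K:J(y;z)\le J(y;y)\}$. By \eqref{mono}, every equilibrium lies in every $F_y$. The choice $\alpha=0$, $\beta=1$ gives a flow $y^0\in\K$ with zero energy, and A\ref{Agr} shows that \eqref{energy} holds on $F_{y^0}$.

We give $\K$ the topology of narrow convergence of $(\mu\,dt,\eta,\rho)$, or of $(\pi\,dt,\rho)$ in the case of $\K^N$. Since $r>1$, the flows satisfying \eqref{energy} form a compact set. The measures $\mu(t)$ have mass at most one, so integration against an element of $L^1(0,T)$ or of $L^1(0,T;C_0)$ is continuous. After adding an integrable function of $t$, the running cost in $J(y;\cdot)$ is an increasing limit of integrands of the latter type. Hence $J(y;\cdot)$ is lower semicontinuous, each $F_y$ is closed, and $F_{y^0}$ is compact.

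Given $y^1,\dots,y^k\in\K$, Lemma \ref{cont}(1) and the Hartman--Stampacchia lemma provide an equilibrium in the convex hull of $y^0,\dots,y^k$. By \eqref{mono} it belongs to every $F_{y^i}$. By compactness, some $z$ belongs to all $F_y$. For $y\in\K$ and $y_\theta=(1-\theta)z+\theta y$, the relation $z\in F_{y_\theta}$ means $J(y_\theta;z)\le J(y_\theta;y)$. Letting $\theta\to0$ gives $J(z;z)\le J(z;y)$.
\end{proof}

\begin{lemma}\label{minty}
Let $y$ be a flow, and suppose that $\DD(y^j,y)\to0$ for some $y^j\in\K(\Omega_j)$. Then $\limsup_jJ(y;z^j)\le J(y;y)$.
\end{lemma}

\begin{proof}
By \eqref{energy} and Lemma \ref{cont}(2), $J(z^j;z^j)\le J(z^j;y^j)=J(z^j;y)+o(1)$. Now apply \eqref{mono}.
\end{proof}

\subsection{A Priori Estimates}

Define
\[
H^N(p,\xi)=\max_{|\alpha|\le N}\{-p\cdot\alpha-L(\alpha,\xi)\},\qquad
S^N(u,\xi)=\kappa\max_{\beta\in I_N}\{\beta u-4c\,\ell(\beta)\}.
\]
The function $S^N$ is nondecreasing in $u$ and vanishes at $u=0$. If $q=2$, the maximizer $\beta$ is the projection of $\exp(u/4c)$ onto $I_N$. If $q>2$, then $S^N=Nu_+-N^{-1}u_-$.

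\begin{lemma}\label{hj}
Let $\xi:[0,T]\to\X_R$ be measurable and let $\rho\in\mathfrak M(\T)$. The problem
\begin{equation}\label{hjN}
-\partial_tu-\Delta u+H^N(Du,\xi)+S^N(u,\xi)=0,\qquad u(T)=g(\cdot,\rho),
\end{equation}
has a unique solution in $W^{1,2}_s(Q)$. It satisfies $|u|+|Du|\le C$, where $C$ depends only on the data and on a bound for $\int_0^T\E(\xi)\,dt$. If $q>2$, then $u\le C_0(1+R^r)/N$.
\end{lemma}

\begin{proof}
The nonlinearity is globally Lipschitz in $(u,Du)$ and bounded at $(0,0)$, so existence, uniqueness, and comparison follow from the linear theory. Let $h=C_0(1+\E(\xi))$. Since $|H^N(0,\xi)|\le h$, comparison gives $|u|\le C_0+\int_0^Th\,dt$. If $q>2$, the constant $C_0(1+R^r)/N$ is a supersolution, because $g\le0$.

Let $|y|\le1$ and $\theta=1+C_0^2|y|$. By A\ref{Agr}, $L(t,x+y,\alpha,\xi)\le\theta L(t,x,\alpha,\xi)+C|y|h$. Hence
\[
H^N(t,x+y,\theta p,\xi)\ge\theta H^N(t,x,p,\xi)-C|y|h .
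\]
Define
\[
v(t,x+y)=\theta u(t,x)+B|y|\Big(1+\int_t^Th\Big).
\]
For large $B$ we have $v(T)\ge g$ and $v(t,x+y)\ge\max\{u,\theta u\}(t,x)$. It follows that
\[
S^N(t,x+y,v,\xi)\ge\theta S^N(t,x,u,\xi)-C|y|,
\]
with $C$ independent of $B$ and $N$. For $q>2$ this holds by monotonicity and homogeneity. For $q\le2$ it holds by monotonicity and because, on the range of $u$, $S^N$ is bounded and Lipschitz in $x$ uniformly in $N$. Thus $v$ is a supersolution for large $B$. We conclude that $u\le v$, so $u(t,x+y)-u(t,x)\le C|y|$.
\end{proof}

\begin{proposition}\label{aux}
Let $z_N$ be an equilibrium in $\K^N$, and let $u_N$ solve \eqref{hjN} for $(\xi_N,\rho_N)$. There is a constant $R$ such that the following holds for all $N\ge R$.
\begin{enumerate}
\item $z_N$ is the flow of a feedback $(\alpha_N,\beta_N)$ with $\alpha_N=-D_pH(Du_N,\xi_N)$, and $J(z_N;z_N)=\int u_N(0)m_0\,dx$.
\item $|u_N|+|Du_N|+|\alpha_N|\le R$, $\xi_N(t)\in\X_R$ for a.e.\ $t$, and $H^N(Du_N,\xi_N)=H(Du_N,\xi_N)$.
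\item If $q\le2$, then $(u_N,m_N,\xi_N)$ is a strong solution of \eqref{lim}.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{energy} and Lemma \ref{hj}, $u_N$ and $Du_N$ are bounded uniformly in $N$. For $y\in\K^N$ generated by $\pi$, \eqref{ver} reads
\[
J(z_N;y)-\int u_N(0)m_0\,dx=\iint\Big(\big[L+\alpha\cdot Du_N+H^N\big]+\big[S^N-\kappa\beta u_N+4c\kappa\ell(\beta)\big]\Big)d\pi .
\]
Both brackets are nonnegative, and they vanish for a feedback made of maximizers. Hence they vanish for $y=z_N$. So $\mu_N=(I,\alpha_N)\#m_N$, where $\alpha_N$ is the unique maximizer for $H^N$. If $q=2$, then $\beta$ equals the maximizer $\beta_N$ wherever $\kappa>0$, and $\gamma_N(t)$ has uniformly bounded mass. If $q>2$, we let $\beta_N$ be the conditional mean of $\beta$ given $(t,x)$. In all cases $z_N$ is the flow of $(\alpha_N,\beta_N)$.

Fix $t$ and let $\xi^0=(m_N\otimes\delta_0,\gamma_N)$. By A\ref{Agr}, A\ref{Amon}, and the definition of $\alpha_N$,
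\begin{align*}
C_0^{-1}\int|\alpha_N|^rdm_N-C&\le\int\big(L(\alpha_N,\xi^0)-L(0,\xi^0)\big)dm_N\\
&\le\int\big(L(\alpha_N,\xi_N)-L(0,\xi_N)\big)dm_N\le C\int|\alpha_N|\,dm_N .
\end{align*}
Therefore $\E(\xi_N(t))\le C$. By A\ref{Agr}, $|D_pH(Du_N,\xi_N)|\le C$ as well. For large $N$ the constraint $|\alpha|\le N$ is thus inactive, and so is the constraint $\beta\in I_N$ when $q=2$.
\end{proof}

\section{Hamiltonians with At Most Quadratic Growth}\label{sec:sub}

In this section $q\le2$, so that $r\ge2$, and A\ref{Asub} holds.

\subsection{Correctors}

We begin with standard properties of $w_j$ (cf.\ \cite{CM,DG,CD}). Put $\omega_j=|1-w_j|+|Dw_j|$.

\begin{lemma}\label{corr}
We have $w_j\in C^2(\overline\Omega_j)$, $0\le w_j\le C$, $\|Dw_j\|_{L^2}\le C$, and $\limsup_j\max w_j\le1$. Moreover, $\omega_j\to0$ in $L^p(\T)$ for $p<2$, and for every continuous $F$,
\begin{equation}\label{coarea}
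\int F(x,w_j)|Dw_j|^2dx\longrightarrow\int\kappa(x)\int_0^1F(x,w)\,dw\,dx .
\end{equation}
\end{lemma}

\begin{proof}
The first three claims follow from Schauder theory, the maximum principle, and the energy estimate. Since $-\Delta w_j\le1+\kappa$ on the whole torus, $w_j(x)$ is at most its mean over $B_\eps(x)$ plus $C\eps^2$. This gives the fourth claim.

By density it is enough to prove \eqref{coarea} for $F=\phi(x)G'(w)$, with $\phi,G$ smooth and $G(0)=0$. Testing the equation with $\phi G(w_j)$ gives
\[
\int\phi G'(w_j)|Dw_j|^2=\int\phi G(w_j)(1+\kappa-w_j)-\int G(w_j)Dw_j\cdot D\phi\longrightarrow G(1)\int\phi\kappa,
\]
because $G(w_j)\to G(1)$ and $Dw_j\rightharpoonup0$ in $L^2$. In particular, $\limsup_j\int_{\{|w_j-1|\le\eps\}}|Dw_j|^2\le C\eps$. The complementary set has vanishing measure, so H\"older's inequality gives $Dw_j\to0$ in $L^p$ for $p<2$.
\end{proof}

Given a smooth feedback $(a,b)$ with bound $M$, we define
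\begin{equation}\label{aj}
h_j=b+(1-b)w_j,\qquad v_j=\frac{2(1-b)Dw_j}{h_j},\qquad a_j=a+v_j .
\end{equation}
For $j$ large, depending only on $M$, we have $h_j\ge1/(2M)$. If $q<2$, then $v_j=0$. In both cases,
\begin{equation}\label{ajb}
|v_j|\le C_M|Dw_j|,\qquad|a_j|^r\le C_M(1+|Dw_j|^2).
\end{equation}

\subsection{Estimates for $m$}

The next lemma says that the drift $a_j$, or any control close to it, produces the exit rate $\kappa b$ and the hidden energy $4\kappa\ell(b)m$. The constant does not depend on the derivatives of $(a,b)$.

\begin{lemma}\label{stab}
Let $y$ be the flow of a smooth feedback $(a,b)$ with bound $M$ from a smooth probability density $\nu'$. Let $y^j=(\tilde\mu^j,\tilde\eta^j,\tilde\rho^j)$ be flows in $\Omega_j$ from $\nu$, and suppose that
\[
\eps:=\|\nu-\nu'\|_{L^1}+\limsup_j\Big(\iint|\alpha-a_j|^rd\tilde\mu^j\Big)^{1/r}\le1 .
\]
Then $\limsup_j\DD(y^j,y)\le C\eps$, where $C$ depends only on $M$ and the data.
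\end{lemma}

\begin{proof}
\emph{An approximate solution.} Let $m\in C^{1,2}(Q)$ be the density of $y$, and let $\bar m_j=mw_jh_j$. This function vanishes on $\partial\Omega_j$, and a direct computation gives
\[
\bar m_ja_j-D\bar m_j=w_jh_j(ma-Dm)-mb\,Dw_j-mw_j(1-w_j)Db .
\]
We have $w_jh_j=1+O(|1-w_j|)$ and $-\Delta w_j=\kappa+1-w_j$. Using \eqref{fp}, we obtain in $\Omega_j$
\[
\mathcal R_j:=\partial_t\bar m_j-\Delta\bar m_j+\nabla\cdot(\bar m_ja_j)=O(\omega_j).
\]
Hence $\mathcal R_j\to0$ in $L^1$.

\emph{A barrier.} Let $\A_j=\partial_t+\Delta+a_j\cdot D$ and $V=\exp(Bw_j)$. By \eqref{ajb}, for $B$ large depending on $M$,
\[
\A_jV=V\big(B^2|Dw_j|^2+B\Delta w_j+Ba_j\cdot Dw_j\big)\ge|Dw_j|^2-C .
\]
Thus $\A V\ge\frac12|Dw_j|^2-C-C|\alpha-a_j|^2$. Testing $y^j$ with $V$ gives, for large $j$,
\begin{equation}\label{Dw}
\iint|Dw_j|^2\,d\tilde\mu^j\le C .
\end{equation}

\emph{Duality.} Let $k(t)\ge0$ be bounded with $\int_0^Tk\le1$, and let $|\Theta|\le k+|Dw_j|^2$. Let $\psi\in W^{1,2}_s$ solve $-\A_j\psi=\Theta$ in $\Omega_j$, with $\psi=0$ on $\partial\Omega_j$ and at $t=T$. Comparison with
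\[
\int_t^Tk+C(T-t)+\max V-V
\]
gives $|\psi|\le C$. We have
\[
\A(\psi^2)=2|D\psi|^2-2\psi\Theta+2\psi(\alpha-a_j)\cdot D\psi,
\]
so testing $y^j$ with $\psi^2$ and using \eqref{Dw} gives $\iint|D\psi|^2d\tilde\mu^j\le C$. Testing both $y^j$ and the equation for $\bar m_j$ with $\psi$, we get
\[
\iint\Theta(\tilde m^j-\bar m_j)=\int_{\Omega_j}\psi(0)(\nu-\bar m_j(0))+\iint(\alpha-a_j)\cdot D\psi\,d\tilde\mu^j-\iint\psi\mathcal R_j\le C\eps+o(1),
\]
uniformly in $\Theta$. Taking the supremum over $\Theta$ yields
\begin{equation}\label{L1}
\esssup_t\|\tilde m^j(t)-\bar m_j(t)\|_{L^1}+\iint|Dw_j|^2|\tilde m^j-\bar m_j|\le C\eps+o(1).
\end{equation}
By \eqref{flow}, the averages of $\tilde m^j$ over $[T-\tau,T]$ converge weakly to $\tilde\rho^j+\tilde\eta^j(\{T\}\times\cdot)$ as $\tau\to0$. The second measure is nonnegative and singular. So \eqref{L1} also bounds the total variation of $\tilde\rho^j-\bar m_j(T)$.

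\emph{The profile.} By \eqref{ajb}, \eqref{Dw}, \eqref{L1}, and H\"older's inequality,
\[
\int_0^Td\big(\tilde\mu^j,(I,a_j)\#\bar m_j\big)\,dt\le C\eps+o(1).
\]
By Lemma \ref{corr}, $\bar m_j(t)\to m(t)$ in $L^1$ uniformly in $t$, and $(I,a_j)\#\bar m_j(t)\rightharpoonup(I,a)\#m(t)$. This settles the case $q<2$. If $q=2$, then $a\cdot v_j\,\bar m_j\to0$ in $L^1$, and \eqref{coarea} gives, for each $t$,
\[
|v_j|^2\bar m_j=\frac{4m(1-b)^2w_j}{b+(1-b)w_j}|Dw_j|^2\ \rightharpoonup\ 4\kappa m\int_0^1\frac{(1-b)^2w}{b+(1-b)w}\,dw=4\kappa\ell(b)m .
\]
So $(I,a_j)\#\bar m_j(t)$ converges for $d$ to the profile of $y$, with energy bounded uniformly in $t$. Dominated convergence completes the proof.
\end{proof}

\begin{corollary}\label{rec1}
For every feedback flow $y$ from $\nu$ there are flows $y^j$ in $\Omega_j$ from $\nu$ with $\DD(y^j,y)\to0$.
\end{corollary}

\begin{proof}
Approximate $y$ as in Remark \ref{smooth}. For each approximation, apply Lemma \ref{stab} to the diffusion with drift $a_j$, started from $\nu$ and stopped on $\partial\Omega_j$. Then take a diagonal sequence.
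\end{proof}

\subsection{Estimates for $u$}

We bound costs from below by means of approximate subsolutions. Their errors are small only with respect to Lebesgue measure, and players may try to concentrate where the errors are large. The next lemma shows that they gain little by doing so. The logarithm in its proof is a form of the usual device for quadratic gradient terms \cite{BMP}.

\begin{lemma}\label{robust}
For $K\ge1$ and $\eps>0$ there is a constant $C_{K,\eps}$ with the following property. Let $\Omega\subset\T$ be open and smooth. Let $\phi,\phi^0\in W^{1,2}_s((0,T)\times\Omega)$, $g\in C(\overline\Omega)$, and $\nu$ be bounded by $K$, and let $0\le f\in L^s$. Suppose that a Borel function $\LL(t,x,\alpha)$ satisfies
\[
\LL+\A\phi^0\ge K^{-1}|\alpha|^2,\qquad\LL+\A\phi\ge-f
\]
for a.e.\ $(t,x)$ and all $\alpha$. Then every flow in $\Omega$ from $\nu$ satisfies
\[
\iint\LL\,d\mu+\int g\,d\rho+\int\phi\,d\eta\ge\int_\Omega\phi(0)\nu\,dx-\eps-C_{K,\eps}\big(\|f\|_{L^1}+\|(\phi(T)-g)_+\|_{L^1}\big).
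\]
\end{lemma}

\begin{proof}
By \eqref{flow}, the claim is unchanged if we replace $(\LL,\phi,g)$ by
\[
(\LL+\A\phi^0,\ \phi-\phi^0+2K,\ g-\phi^0(T)+2K).
\]
So we may assume that $\LL\ge K^{-1}|\alpha|^2$, $0\le\phi\le4K$, and $g\ge0$. Let $Z\ge0$ solve $-\partial_tZ-\Delta Z=f1_\Omega$ on the torus, with $Z(T)$ smooth and $Z(T)\ge(\phi(T)-g)_+1_{\overline\Omega}$. We can take $\|Z(0)\|_{L^1}$ as close as we wish to $\|f\|_{L^1}+\|(\phi(T)-g)_+\|_{L^1}$.

For $\delta\in(0,1)$, set
\[
\lambda=4\delta/K,\quad B=\lambda^{-1}e^{4K/\lambda},\quad G(Z)=\lambda\log(1+BZ),\quad v=(1-\delta)\phi-G(Z).
\]
Then $G'=e^{(4K-G)/\lambda}$ and $G''=-(G')^2/\lambda$. Where $v>0$ we have $G(Z)<4K$, hence $G'(Z)\ge1$ and $G(Z)\ge Z$. On this set,
\[
\LL+\A v\ge(G'-1)f+\frac\delta K|\alpha|^2-G'\alpha\cdot DZ+\frac K{4\delta}|G'DZ|^2\ge0 .
\]
Choose a smooth convex $\Gamma$ with $0\le\Gamma'\le1$, $\Gamma=0$ on $(-\infty,0]$, and $\Gamma(v)\ge v-\delta$. For $\psi=\Gamma(v)$ we get, almost everywhere,
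\[
\LL+\A\psi\ge(1-\Gamma')\LL+\Gamma'(\LL+\A v)\ge0 .
\]
Moreover $\psi\le(\phi-Z)_+$, so $\psi\le\phi$ and $\psi(T)\le g$. Finally, $\psi(0)\ge\phi(0)-(4K+1)\delta-\lambda BZ(0)$. We test the flow with $\psi$ and choose $\delta$ with $(4K+1)\delta\le\eps$.
\end{proof}

Now fix any strong solution $(u,m,\xi)$ of \eqref{lim}. It defines the flow $z$ of the feedback $(\alpha^*,\beta)$, where $\alpha^*=-D_pH(Du,\xi)$. We choose smooth approximations that depend on an index $k$, which we omit from the notation. As $k\to\infty$, let $\tilde u\to u$ in $W^{1,2}_s$, and let $a\to\alpha^*$ a.e.\ with a uniform bound. If $q=2$, let $\tilde c\to c(\cdot,\cdot,\xi)$ in $L^1(0,T;C(\T))$ with $C_0^{-1}\le\tilde c\le C_0$, and put $b=\exp(\tilde u/4\tilde c)$. The feedbacks $(a,b)$ have a bound independent of $k$. With the notation \eqref{aj}, define
\[
\phi_j=\tilde u\,w_j\quad\text{if }q<2,\qquad\qquad\phi_j=\tilde u-4\tilde c\log h_j\quad\text{if }q=2 .
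\]
Then $\phi_j=0$ on $\partial\Omega_j$ and $|\phi_j-\tilde u|\le C|1-w_j|$. We call a family of functions on $(0,T)\times\Omega_j$ \emph{negligible} if $\lim_k\limsup_j$ of its $L^1$ norms is zero.

\begin{lemma}\label{sub}
For every $\sigma>0$ and every sufficiently small $\delta>0$ there is a negligible family $0\le f_j\in L^s$ such that
\[
L(\alpha,\xi)+\A\phi_j\ge\delta\big(|\alpha-a_j|^r-\sigma\big)-f_j\qquad\text{for a.e.\ }(t,x)\text{ and all }\alpha .
\]
\end{lemma}

\begin{proof}
Below, the constants in $O(\cdot)$ may depend on $k$. If $q<2$, then
\[
D\phi_j=D\tilde u+O(\omega_j),\qquad(\partial_t+\Delta)\phi_j=(\partial_t+\Delta)\tilde u-\kappa\tilde u+O(\omega_j).
\]
If $q=2$, then $Dh_j/h_j=v_j/2+O(|1-w_j|)$ and $\Delta h_j/h_j=\kappa(b-1)+O(\omega_j)$. Therefore
\begin{gather*}
D\phi_j=D\tilde u-2\tilde cv_j+O(|1-w_j|),\\
(\partial_t+\Delta)\phi_j=(\partial_t+\Delta)\tilde u-4\tilde c\kappa(b-1)+\tilde c|v_j|^2+O(\omega_j).
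\end{gather*}
We now use \eqref{lim}, Lemma \ref{corr}, and the bound $\sup_t\|v_j(t)\|_{L^2}\le C$, which is uniform in $k$. In both cases we find
\[
D\phi_j=Du-2cv_j+P_j,\qquad(\partial_t+\Delta)\phi_j=H(Du,\xi)+c|v_j|^2+P_j',
\]
where $|P_j|^q$ and $P_j'$ are negligible. Hence $L+\A\phi_j=I(\alpha,v_j)+\alpha\cdot P_j+P_j'$, with
\[
I(\alpha,v)=L(\alpha,\xi)+\alpha\cdot Du+H(Du,\xi)-2c\,\alpha\cdot v+c|v|^2 .
\]
We claim that for small $\delta$ and every $\eps>0$,
\begin{equation}\label{I}
I(\alpha,v_j)\ge2^r\delta|\alpha-\alpha^*-v_j|^r-\delta\sigma-\eps|v_j|^2-C_{\delta,\eps}|v_j| .
\end{equation}
If $q<2$, this is Lemma \ref{gap}. If $q=2$ and $|v_j|\le1$, the same lemma gives
\[
I\ge12\delta|\alpha-\alpha^*|^2-\delta\sigma-C|\alpha-\alpha^*||v_j|-C|v_j|\ge8\delta|\alpha-\alpha^*|^2-\delta\sigma-C_\delta|v_j|,
\]
which implies \eqref{I}. If $q=2$ and $|v_j|\ge1$, then A\ref{Arec} gives
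\[
I\ge c|\alpha-v_j|^2-\tfrac\eps2|\alpha|^2-C_\eps\ge(c-\eps)|\alpha-v_j|^2-\eps|v_j|^2-C_\eps|v_j| .
\]
We may assume $\eps\le1/(2C_0)$ and $\delta\le1/(16C_0)$, and then \eqref{I} follows again.

By Lemma \ref{corr}, $\inf_\eps\{\eps|v_j|^2+C_{\delta,\eps}|v_j|\}$ is negligible. To conclude, we combine \eqref{I} with
\begin{gather*}
|\alpha\cdot P_j|\le2^{r-1}\delta|\alpha-\alpha^*-v_j|^r+C_\delta|P_j|^q+(C+|v_j|)|P_j|,\\
|\alpha-a_j|^r\le2^{r-1}|\alpha-\alpha^*-v_j|^r+2^{r-1}|a-\alpha^*|^r .
\end{gather*}
In these two lines, all terms that do not involve $\alpha$ are negligible.
\end{proof}

\subsection{Convergence \& Uniqueness}

\begin{proof}[Proof of Theorem \ref{main1}]
A strong solution exists by Propositions \ref{exist} and \ref{aux}. We prove the convergence statements for an arbitrary strong solution. They determine $(u,m,\xi)$, so uniqueness follows.

\emph{Convergence of the flows.} By Corollary \ref{rec1}, Lemma \ref{minty}, and \eqref{ver},
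\begin{equation}\label{upper}
\limsup_jJ(z;z^j)\le J(z;z)=\int u(0)m_0\,dx .
\end{equation}
Fix $\sigma>0$, and let
\[
\LL=L(\alpha,\xi)-\delta\big(|\alpha-a_j|^r-\sigma\big),\qquad\phi^0=\theta w_j^2+Bt .
\]
By A\ref{Agr} and \eqref{ajb},
\[
\LL\ge(C_0^{-1}-2^r\delta)|\alpha|^r-C\delta|Dw_j|^2-C,\qquad
\A\phi^0\ge B+\theta|Dw_j|^2-C\theta(1+|\alpha|^2).
\]
We choose $\theta$ small, then $\delta$ small, and then $B$ large. This gives $\LL+\A\phi^0\ge K^{-1}|\alpha|^2$, with $K$ independent of $j$ and $k$. By Lemma \ref{sub}, we may apply Lemma \ref{robust} to $z^j$, with $\phi=\phi_j$ and $g=u(T)$. Since $\eps$ in that lemma is arbitrary,
\[
\liminf_k\liminf_j\Big(J(z;z^j)-\delta\iint\big(|\alpha-a_j|^r-\sigma\big)d\mu^j\Big)\ge\int u(0)m_0\,dx .
\]
Together with \eqref{upper}, this shows that $\limsup_k\limsup_j\iint|\alpha-a_j|^rd\mu^j\le\sigma T$. As $\sigma$ is arbitrary, this double limit is zero.

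Let $y_k$ be the flow of $(a,b)$ from a mollification of $m_0$ at scale $1/k$. Lemma \ref{stab} gives $\lim_k\limsup_j\DD(z^j,y_k)=0$, and Remark \ref{smooth} gives $\DD(y_k,z)\to0$. Hence $\DD(z^j,z)\to0$.

\emph{Convergence of the values.} All our lemmas apply on $[\tau,T]$. By \eqref{ver}, the flow of $(\alpha^*,\beta)$ that starts from $\nu$ at time $\tau$ costs $\int u(\tau)\nu\,dx$ against $z$. Corollary \ref{rec1} and Lemma \ref{cont}(1) then give $\limsup_jU_j(\tau,\nu)\le\int u(\tau)\nu\,dx$.

For the reverse inequality, put
\[
\LL_j=L(\alpha,\mu^j)+C_0\big(\E(\mu^j)-\E(\xi)\big)_+\ge C_0^{-1}|\alpha|^r-C .
\]
The added term tends to zero in $L^1(0,T)$. Let $\mathcal H_j$ be the Hamiltonian of $\LL_j$, so that $\mathcal H_j\le C(1+|p|^q)$, and let
\[
e_j(t)=\sup_{x,p}\frac{\big(\mathcal H_j(t,x,p)-H(t,x,p,\xi(t))\big)_+}{1+|p|^2}.
\]
These functions are uniformly bounded. If $\mu^j(t)\to\xi(t)$, then $\mathcal H_j\to H$ locally uniformly in $(x,p)$. If moreover $q=2$, then A\ref{Arec} gives $\mathcal H_j=|p|^2/(4c(t,x,\mu^j))+o(|p|^2)$ uniformly in $j$, and likewise for $H$. Hence $e_j\to0$ in $L^1(0,T)$.

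Minimizing over $\alpha$ in Lemma \ref{sub} gives $(\partial_t+\Delta)\phi_j-H(D\phi_j,\xi)\ge-\sigma-f_j$. Consequently,
\[
\LL_j+\sigma+\A\phi_j\ge-f_j-e_j(t)(1+|D\phi_j|^2).
\]
The right side is negligible, because $\sup_t\|D\phi_j(t)\|_{L^2}$ is bounded in $j$. We apply Lemma \ref{robust} with $\LL=\LL_j+\sigma$, $\phi^0=Bt$, and $g=g(\cdot,\rho^j)$. This yields $\liminf_jU_j(\tau,\nu)\ge\int u(\tau)\nu\,dx-\sigma T$, and \eqref{val} follows.
\end{proof}

\section{Superquadratic Hamiltonians}\label{sec:super}

In this section $q>2$, so that $r<2$, and A\ref{Asup} holds. Recall that $\kappa\equiv1$.

\subsection{Construction of Competitors}

\begin{lemma}\label{rec2}
For every feedback flow $y$ from $\nu$ there are flows $y^j$ in $\Omega_j$ from $\nu$ with $\DD(y^j,y)\to0$.
\end{lemma}

\begin{proof}
Let $y'$ be the flow of a smooth feedback $(a,b)$ with bound $M$ from a smooth positive probability density $\nu'$. Its density $m$ is smooth and positive. By Remark \ref{smooth} and a diagonal argument, it is enough to construct flows in $\Omega_j$ from $\nu$ with
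\begin{equation}\label{goal}
\limsup_j\DD(y^j,y')\le C_M\|\nu-\nu'\|_{L^1}.
\end{equation}
For positive numbers $\lambda_j\to0$ to be chosen, set
\[
\Xi_j=\chi_j^2+\lambda_j,\qquad\bar m_j=\Xi_jm,\qquad a_j=a+D\Xi_j/\Xi_j .
\]
Then $\bar m_ja_j-D\bar m_j=\Xi_j(ma-Dm)$, and therefore
\[
\partial_t\bar m_j-\Delta\bar m_j+\nabla\cdot(\bar m_ja_j)+b\bar m_j=\mathcal R_j:=D\Xi_j\cdot(ma-Dm).
\]
By A\ref{Asup}, $\mathcal R_j\to0$ in $L^1$.

\emph{The strategy.} A player is either \emph{cruising} or \emph{leaving}. Cruising players have initial density $\min\{\nu,\bar m_j(0)\}1_{\Omega_j}$, use the drift $a_j$, and switch to leaving at rate $b+(\mathcal R_j)_-/\bar m_j$. The remaining players are leaving from the start. A player who starts leaving at $(t,x)$ follows a Brownian bridge that reaches a nearest point of $\partial\Omega_j$ at time $t+\eps_j^2$. Everybody is stopped on first hitting $\partial\Omega_j$, or at time $T$.

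At time $\tau$, the drift of the bridge satisfies $\mathbb E|\alpha|^2\le C/(t+\eps_j^2-\tau)$. Since $r<2$, leaving takes energy $\mathbb E\int|\alpha|^rd\tau\le C\eps_j^{2-r}$. In particular, the strategy defines a flow $y^j$ in $\Omega_j$.

\emph{Cruising players.} Their density $\underline m_j$ solves a linear FP equation in $\Omega_j$ with zero boundary values. The function $\bar m_j$ solves the same equation with source $(\mathcal R_j)_+$. Hence $\underline m_j\le\bar m_j$, and
\[
\iint|a_j-a|^r\underline m_j\le C\int|\chi_jD\chi_j|^r\,\Xi_j^{1-r}\,dx\le C\int|D\chi_j|^rdx\longrightarrow0 .
\]
Let $p_j$ be the mass that hits $\partial\Omega_j$ while cruising. Fix a smooth $\psi_j\ge0$ that equals $1$ outside $\Omega_j$ and vanishes near the support of $\chi_j$. On the support of $\psi_j$ we have $a_j=a$ and $\underline m_j\le\lambda_jm$. It\^o's formula for $\psi_j$ then gives $p_j\le C_j\lambda_j$, with $C_j$ independent of $\lambda_j$. We choose $\lambda_j$ so that $p_j\to0$. The balance of mass now gives, for all $t$,
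\[
\int(\bar m_j-\underline m_j)(t)\le\int(\bar m_j-\underline m_j)(0)+\|\mathcal R_j\|_{L^1}+p_j\le\|\nu-\nu'\|_{L^1}+o(1).
\]

\emph{Leaving players.} Their total energy is at most $C\eps_j^{2-r}$. At any time their mass is at most $\|\nu-\bar m_j(0)\|_{L^1}+C\eps_j^2+\|\mathcal R_j\|_{L^1}$. Since $\bar m_j(t)\to m(t)$ in $L^1$ uniformly in $t$, these estimates prove \eqref{goal}.
\end{proof}

\subsection{The Obstacle Problem}

\begin{lemma}\label{obst}
Let $z=(\mu,\eta,\rho)$ be a flow with values in some $\X_R$. There is $u\in W^{1,2}_s(Q)$ that satisfies the first line of \eqref{stop} and $u(T)=g(\cdot,\rho)$. Moreover, for every $\tau\in[0,T)$, bounded probability density $\nu$, and $\eps>0$, some feedback flow that starts from $\nu$ at time $\tau$ costs at most $\int u(\tau)\nu\,dx+\eps$ against $z$.
\end{lemma}

\begin{proof}
Let $u^N$ solve \eqref{hjN} for $(\mu,\rho)$. By Lemma \ref{hj}, $|u^N|+|Du^N|\le C$ and $u^N\le C/N$. So $H^N$ may be replaced by $H$ for large $N$, and $-C/N\le S^N\le C$. Thus $u^N$ is bounded in $W^{1,2}_s$. A subsequence converges weakly to some $u\le0$, with uniform convergence of $u^N$ and $Du^N$. The weak limit of $S^N$ is nonnegative and vanishes on $\{u<0\}$, so $u$ solves the obstacle problem. By \eqref{ver}, a feedback made of maximizers for $H^N$ and $S^N$ costs $\int u^N(\tau)\nu\,dx$.
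\end{proof}

If $u$ solves this obstacle problem, then for every flow $z'$ from $\nu$, \eqref{ver} becomes
\begin{equation}\label{three}
\begin{split}
J(z;z')-\int u(0)\nu\,dx={}&\iint\big(L(\alpha,\mu)+\alpha\cdot Du+H(Du,\mu)\big)d\mu'\\
&+\iint\big(\partial_tu+\Delta u-H(Du,\mu)\big)d\mu'+\int(-u)\,d\eta' .
\end{split}
\end{equation}
All three integrands are nonnegative. They vanish for $z'=z$ exactly when the remaining conditions in \eqref{stop} hold.

\subsection{Convergence \& Uniqueness}

\begin{proof}[Proof of Theorem \ref{main2}]
\emph{Compactness.} Let $z_N$, $u_N$, $\alpha_N$, and $R$ be as in Proposition \ref{aux}. Lemmas \ref{rec2} and \ref{minty} give $\limsup_jJ(z_N;z^j)\le\int u_N(0)m_0\,dx$. We insert \eqref{ver} and use $S^N\ge-C/N$ and $u_N\le C/N$. This gives
\[
\limsup_j\iint\big(L(\alpha,\xi_N)+\alpha\cdot Du_N+H(Du_N,\xi_N)\big)d\mu^j\le\frac CN .
\]
Lemma \ref{gap} applies uniformly in $N$, so
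\begin{equation}\label{close}
\lim_N\limsup_j\iint|\alpha-\alpha_N|^rd\mu^j=0 .
\end{equation}
By \eqref{flow} and \eqref{energy}, the functions $t\mapsto\int\psi\,dm^j(t)$ are bounded in $BV(0,T)$ for each smooth $\psi$. Along a subsequence, $m^j(t)\rightharpoonup m(t)$ for a.e.\ $t$, $\eta^j\rightharpoonup\eta$, and $\rho^j\rightharpoonup\rho$. Since $\alpha_N(t,\cdot)$ is continuous and bounded by $R$, \eqref{close} implies
\[
\lim_N\limsup_j\int_0^Td\big(\mu^j,(I,\alpha_N)\#m\big)\,dt=0 .
\]
Therefore $(I,\alpha_N)\#m$ is a Cauchy sequence in the complete space $L^1(0,T;\X_R)$, and $\mu^j$ converges to its limit $\mu$. Passing to the limit in \eqref{flow}, we see that $z=(\mu,\eta,\rho)$ is a flow from $m_0$, and $\dd(z^j,z)\to0$.

\emph{Identification.} Let $u$ be given by Lemma \ref{obst}. Let $y$ be a feedback flow from $m_0$, and let $y^j$ be as in Lemma \ref{rec2}. By Lemma \ref{cont}(1),
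\[
J(z;z)=\lim_jJ(z^j;z^j)\le\lim_jJ(z^j;y^j)=J(z;y).
\]
Hence $J(z;z)\le\int u(0)m_0\,dx$, and \eqref{three} shows that $(u,z)$ is a mixed solution.

\emph{Convergence of the values.} Lemmas \ref{obst}, \ref{rec2}, and \ref{cont}(1) give $\limsup_jU_j(\tau,\nu)\le\int u(\tau)\nu\,dx$. Conversely, testing any flow in $\Omega_j$ with $u$ gives
\[
U_j(\tau,\nu)\ge\int_{\Omega_j}u(\tau)\nu\,dx-\int_0^T\|H(Du,\mu^j)-H(Du,\mu)\|_\infty\,dt-\|g(\cdot,\rho^j)-g(\cdot,\rho)\|_\infty .
\]
The last two terms tend to zero, because $\dd(z^j,z)\to0$ and $|H(Du,\mu^j)|\le C(1+\E(\mu^j))$.

\emph{Uniqueness.} Let $(u,z)$ and $(u',z')$ be mixed solutions. By \eqref{three}, $J(z;z)\le J(z;z')$ and $J(z';z')\le J(z';z)$. By A\ref{Amon}, both are equalities, and the first inequality in A\ref{Amon} is an equality for a.e.\ $t$. Under the additional hypothesis, $m=m'$. The first integral in \eqref{three} vanishes, so $\mu'=(I,-D_pH(Du,\mu))\#m'=\mu$.
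\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Periodic Exits}

Let $n\ge3$, and remove from $\T$ the closed balls of radius $\varrho_j>0$ centered at the points of $j^{-1}\mathbb Z^n$. Suppose that $j^n\varrho_j^{n-2}\to\lambda\in[0,\infty)$. By \cite{CM}, the solutions of $-\Delta w+w=f$ in $\Omega_j$ with zero boundary values converge weakly in $H^1$ to the solution of $-\Delta w+(1+\kappa)w=f$, where $\kappa=(n-2)|\mathbb S^{n-1}|\lambda$. So A\ref{Asub} holds. For $q>2$, cutting off at scale $\varrho_j$ shows that A\ref{Asup} holds as soon as $j^n\varrho_j^{n-r}\to0$, which is a weaker condition.

For $\lambda>0$, one sequence of domains therefore produces all three limits. For $\lambda=0$, the exits disappear when $q\le2$. When $q>2$ they still allow the players to stop anywhere, however small the balls are.

\subsection{Interaction through Prices}

Let
\[
L=|\alpha|^r+\alpha\cdot P\Big(\int\alpha'\,d\mu(x',\alpha')\Big)+f(t,x,m),
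\]
where $P$ is continuous and monotone with $|P(v)|\le C(1+|v|^{r-1})$, and $f$ is continuous, monotone, and uniformly bounded in $C^1(\T)$. Then A\ref{AL}--A\ref{Amon} hold for every $q$. For $q=2$ we have $c=1$, and the exit rate is $\kappa e^{u/4}$. Hidden energy is spent, but it does not enter the formula for the price.

\subsection{Interaction through Kinetic Energy}

Let $q=2$, $g=0$, $m_0=1$, and let $\kappa>0$ be constant. Take
\[
L=c(\E(\xi))|\alpha|^2+1,
\]
where $c$ is smooth, positive, bounded, and strictly increasing on $[0,\infty)$. Players want to leave, and moving is more expensive when the crowd is agitated. Assumptions A\ref{AL}--A\ref{Adata} hold; in particular,
\[
\langle L(\xi)-L(\xi'),\xi-\xi'\rangle=\big(c(\E(\xi))-c(\E(\xi'))\big)\big(\E(\xi)-\E(\xi')\big)\ge0 .
\]
By uniqueness, the solution of \eqref{lim} does not depend on $x$. Thus $\mu(t)=m(t)\,dx\otimes\delta_0$, and
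\[
-u'+4c(\E)\kappa(\beta-1)=1,\qquad m'=-\kappa\beta m,\qquad\beta=e^{u/4c(\E)},\qquad\E=4\kappa\ell(\beta)m,
\]
with $u(T)=0$ and $m(0)=1$. For $t<T$ we have $u>0$, hence $\beta>1$ and $\E>0$.

So $\mu^j$ converges weakly to a distribution in which nobody uses any control, while the kinetic energy has a positive limit. Evaluating the coupling at the weak limit $\mu$ would replace $c(\E)$ by $c(0)$. For $u>0$, the expression $4c(e^{u/4c}-1)$ is strictly decreasing in $c$. By comparison, this replacement gives a strictly smaller value function at every $t<T$. Hence the unknown $\gamma$ cannot be dropped from \eqref{lim}.

\begin{thebibliography}{99}

\bibitem{AK} Y.~Achdou and Z.~Kobeissi, \emph{Mean field games of controls: finite difference approximations}, Math. Eng. \textbf{3} (2021).

\bibitem{BD} G.~Barles and F.~Da Lio, \emph{On the generalized Dirichlet problem for viscous Hamilton--Jacobi equations}, J. Math. Pures Appl. \textbf{83} (2004).

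\bibitem{Be} C.~Bertucci, \emph{Optimal stopping in mean field games, an obstacle problem approach}, J. Math. Pures Appl. \textbf{120} (2018).

\bibitem{BMP} L.~Boccardo, F.~Murat, and J.-P.~Puel, \emph{Existence of bounded solutions for nonlinear elliptic unilateral problems}, Ann. Mat. Pura Appl. \textbf{152} (1988).

\bibitem{BS} M.~Bongini and F.~Salvarani, \emph{Mean field games of controls with Dirichlet boundary conditions}, ESAIM Control Optim. Calc. Var. \textbf{30} (2024).

\bibitem{CF} L.~Campi and M.~Fischer, \emph{$N$-player games and mean-field games with absorption}, Ann. Appl. Probab. \textbf{28} (2018).

\bibitem{CL} P.~Cardaliaguet and C.-A.~Lehalle, \emph{Mean field game of controls and an application to trade crowding}, Math. Financ. Econ. \textbf{12} (2018).

\bibitem{CD} J.~Casado-D\'iaz, \emph{Homogenization of a quasi-linear problem with quadratic growth in perforated domains: an example}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{14} (1997), 669--686.

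\bibitem{CDM} A.~Cesaroni, N.~Dirr, and C.~Marchi, \emph{Homogenization of a mean field game system in the small noise limit}, SIAM J. Math. Anal. \textbf{48} (2016).

\bibitem{CS} P.~Chan and R.~Sircar, \emph{Bertrand and Cournot mean field games}, Appl. Math. Optim. \textbf{71} (2015).

\bibitem{CM} D.~Cioranescu and F.~Murat, \emph{A strange term coming from nowhere}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997.

\bibitem{DG} G.~Dal Maso and A.~Garroni, \emph{New results on the asymptotic behavior of Dirichlet problems in perforated domains}, Math. Models Methods Appl. Sci. \textbf{4} (1994).

\bibitem{DDFX} J.~Dianetti, R.~Dumitrescu, G.~Ferrari, and R.~Xu, \emph{Entropy regularization in mean-field games of optimal stopping}, arXiv:2509.18821.

\bibitem{DM} R.~DiPerna and A.~Majda, \emph{Oscillations and concentrations in weak solutions of the incompressible fluid equations}, Comm. Math. Phys. \textbf{108} (1987).

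\bibitem{DLT} R.~Dumitrescu, M.~Leutscher, and P.~Tankov, \emph{Control and optimal stopping mean field games: a linear programming approach}, Electron. J. Probab. \textbf{26} (2021).

\bibitem{FG} R.~Ferreira and D.~Gomes, \emph{Existence of weak solutions to stationary mean-field games through variational inequalities}, SIAM J. Math. Anal. \textbf{50} (2018).

\bibitem{GR} P.~J.~Graber and K.~Rosengartner, \emph{Mean field games of controls with boundary conditions \& invariance constraints}, arXiv:2508.21642.

\bibitem{HT} Y.~Han and S.~Tu, \emph{Quantitative homogenization of Hamilton--Jacobi equations on perforated domains with Dirichlet boundary conditions}, arXiv:2510.27099.

\bibitem{HS} P.~Hartman and G.~Stampacchia, \emph{On some non-linear elliptic differential-functional equations}, Acta Math. \textbf{115} (1966).

\bibitem{HI} K.~Horie and H.~Ishii, \emph{Homogenization of Hamilton--Jacobi equations on domains with small scale periodic structure}, Indiana Univ. Math. J. \textbf{47} (1998).

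\bibitem{HMC} M.~Huang, R.~Malham\'e, and P.~Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006).

\bibitem{Ko} Z.~Kobeissi, \emph{Mean field games with monotonous interactions through the law of states and controls of the agents}, NoDEA Nonlinear Differential Equations Appl. \textbf{29} (2022).

\bibitem{LSU} O.~Ladyzhenskaya, V.~Solonnikov, and N.~Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007).

\bibitem{LS} P.-L.~Lions and P.~Souganidis, \emph{Homogenization of the backward-forward mean-field games systems in periodic environments}, Rend. Lincei Mat. Appl. \textbf{31} (2020).

\bibitem{RT} J.~Rauch and M.~Taylor, \emph{Potential and scattering theory on wildly perturbed domains}, J. Funct. Anal. \textbf{18} (1975).

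\end{thebibliography}

\end{document}
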